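# The number of stages needed for adaptive design in regression

Claude

*Autonomous unpublished manuscript*

(multistage designs/stochastic approximation/nonlinear regression/lower bounds/optimal dosage estimation)

**ABSTRACT** Let $y=M(x)+\epsilon$, where $M$ changes sign once, at a point $\theta$ inside a known interval, has a positive derivative there, and is bounded away from 0 outside every neighborhood of $\theta$. We determine how many stages an experiment needs in order to estimate $\theta$ efficiently for every such $M$. Suppose that the sample size $n$ is given in advance and that the cost $\sum_1^n(x_i-\theta)^2$ has a budget $R_n\le n$, with $R_n/\log n\to\infty$. The required number of stages is then asymptotically
$$\frac32\,\frac{\log n}{\log(R_n/\log n)}+\log_3\log n .$$
When $R_n$ is a power of $n$, $K_n$ stages suffice if and only if $K_n-\log_3\log n$ is bounded below. When $n$ is not given in advance, order $\log n$ stages are needed whatever the cost. The lower bounds assume normal errors and hold for a generic increasing, continuously differentiable $M$. The matching designs allow any centered i.i.d. errors of finite variance.

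Consider the regression model
$$y_i=M(x_i)+\epsilon_i\qquad(i=1,2,\dots),\tag*{[1]}$$
in which the levels $x_i$ are chosen from $[0,1]$ and the $\epsilon_i$ are i.i.d. with mean 0 and variance $0<\sigma^2<\infty$. We may think of $x_i$ as the dose given to the $i$th patient and of $y_i$ as the deviation of the response from its target. Let $\mathcal M$ be the class of Borel functions such that, for some $\theta\in(0,1)$,
$$M(\theta)=0,\quad M'(\theta)=\beta>0,\quad \inf_{|x-\theta|\ge t}M(x)(x-\theta)>0\ \text{ for all }t>0.\tag*{[2]}$$
The cost of $n$ observations is $C_n=\sum_1^n(x_i-\theta)^2$. We call estimates $\hat\theta_n$ *efficient* if
$$\sqrt n(\hat\theta_n-\theta)\to N(0,\sigma^2/\beta^2)\quad\text{in distribution}.\tag*{[3]}$$
Lai and Robbins (1, 2) showed that efficiency is compatible with a cost of only $(\sigma^2/\beta^2)\log n$, assuming no smoothness beyond a derivative at $\theta$. Their designs wait for each response before setting the next dose. Responses take time, however, and patients are usually treated in groups. How many groups are needed?

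A *$K$-stage design* divides the observations into at most $K$ consecutive stages. The length and levels of each stage may depend on the data of earlier stages and on auxiliary randomization. Unless we say otherwise, the design may also depend on the total sample size $n$.

The linear case $M(x)=\beta(x-\theta)$ with $\beta$ known provides a standard of comparison. Here $\bar x-\bar y/\beta$ is efficient for any design. Let the stages end at $n_1<\dots<n_K=n$, and run each stage after the first at the current value of this estimate, truncated to $[0,1]$. Then
$$EC_n\le n_1+\frac{\sigma^2}{\beta^2}\sum_{k=2}^K\Big(\frac{n_k}{n_{k-1}}-1\Big),\tag*{[4]}$$
which is $O(Kn^{1/K})$ for geometrically increasing $n_k$. Given a budget $R_n$, we assume and write throughout
$$R_n\le n,\qquad \rho=\rho_n=R_n/\log n\to\infty,\qquad \Lambda_n=\log n/\log\rho_n.\tag*{[5]}$$
By Eq. 4, $\lceil\Lambda_n\rceil$ stages give efficiency at expected cost $o(R_n)$. Since $C_n\le n$ always, the choice $R_n=n$ covers the case in which cost is ignored.

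The general case needs more stages. Let $\mathcal C\subset\mathcal M$ consist of the continuously differentiable functions with $M'>0$ and $M(0)<0<M(1)$. This is an open subset of the Banach space $C^1[0,1]$. A statement holds for *generic* $M$ if it holds outside a set of first category. By Baire's theorem it then holds on a dense set.

**THEOREM 1.** *Assume 5 and normal errors. Suppose that for some $\delta>0$*
$$\liminf_{n\to\infty}\big[K_n-(\tfrac32-\delta)\Lambda_n-\log_3\log n\big]=-\infty.\tag*{[6]}$$
*Then for any sequence of $K_n$-stage designs and estimates, generic $M\in\mathcal C$ satisfies*
$$\liminf_{n\to\infty}P_M\big(\sqrt n\,|\hat\theta_n-\theta|\le A,\ C_n\le AR_n\big)=0\quad\text{for every }A>0.\tag*{[7]}$$

The function $M$ in 7 does not vary with $n$. Both terms of the bound are sharp.

**THEOREM 2.** *Assume 5, and let $\delta>0$ and $c>0$. There are designs and estimates that use at most*
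$$(\tfrac32+\delta)\Lambda_n+\log_3\log n-c\tag*{[8]}$$
*stages for all large $n$, such that 3 holds and $C_n/R_n\to0$ in probability for every $M\in\mathcal M$ and every error distribution allowed in 1.*

For $R_n=n^t$ with $0<t\le1$, the sequence $\Lambda_n$ is bounded. Efficiency within the budget is then possible throughout $\mathcal M$ exactly when $K_n-\log_3\log n$ is bounded below. For $R_n=(\log n)^{1+t}$ with $t>0$, the required number of stages is asymptotically $(3/2t)\log n/\log\log n$, half again as many as sufficed in Eq. 4. The factor $3/2$ persists however slowly $R_n/\log n$ tends to infinity.

The two terms have a heuristic explanation. If $\theta$ is known to within $w$, a stage of $m$ observations costs about $mw^2$ and locates $\theta$ to within $(w/m)^{1/3}$. A stage of cost $\rho$ therefore divides $w$ by $\rho^{1/3}$, against $\rho^{1/2}$ in the linear case. Near the end the constraint $m\le n$ takes over, and a stage can only replace $\sqrt n\,w$ by its cube root.

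The designs of Theorem 2 use the value of $n$, while those of ref. 1 do not. Call a design *open-ended* if it is a single rule for choosing $x_1,x_2,\dots$ in stages.

**THEOREM 3.** *(i) Suppose that the errors are normal and that an open-ended design has at most $K_n$ stages among its first $n$ observations, where $\liminf K_n/\log n=0$. Then for any estimates, generic $M\in\mathcal C$ satisfies*
$$\liminf_{n\to\infty}P_M\big(\sqrt n\,|\hat\theta_n-\theta|\le A\big)=0\quad\text{for every }A>0.\tag*{[9]}$$
*(ii) For every $\delta>0$ there is an open-ended design with $K_n\le1+\delta\log n$ and estimates that are efficient for every $M\in\mathcal M$ and every error distribution allowed in 1.*

For the limit law of the slope estimate, ref. 1 adds the condition
$$M(x)=\beta(x-\theta)+O(|x-\theta|^{1+r})\quad\text{as }x\to\theta.\tag*{[10]}$$
Under 10 a bounded number of stages gives efficiency. For $0<r\le1$, let $\mathcal C_r$ consist of the members of $\mathcal C$ whose derivative is Hölder continuous of order $r$, with the corresponding Hölder norm. These functions satisfy 10.

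**THEOREM 4.** *Fix $K$ and $0<r\le1$. Put $\lambda=(1+r)/(3+2r)$ and $\alpha_k=\lambda+\dots+\lambda^k$.*

*(i) If $\alpha_K<1/2$ and the errors are normal, then for any $K$-stage designs and estimates, 9 holds for generic $M\in\mathcal C_r$.*

*(ii) If $\alpha_K>1/2$, there are $K$-stage designs and estimates, depending on $r$, that are efficient for every $M\in\mathcal M$ satisfying 10 and every error distribution allowed in 1.*

The critical value for two stages is thus $r=(\sqrt3-1)/2$. We do not settle the boundary case $\alpha_K=1/2$.

Tang, Banerjee, and Michailidis (3) obtained the rate $n^{-1/2}$ in two stages for smooth monotone $M$, and our last stage in Theorem 4(ii) is theirs. Repeated use of the cube-root rate appears in ref. 4. The closest lower bounds are those of Duchi, Ruan, and Yun (5) for stochastic convex optimization in $K$ rounds. In one dimension their minimax bounds correspond to the error $n^{-(1-3^{-K})/2}$, up to factors that grow more slowly than any power of $n$. The order $\log\log n$ and the base 3 are therefore already visible in that work, as is the use of nested perturbations. Those factors leave the threshold for 3 undetermined, and the cost is not considered. For bandits with finitely many arms, regret is traded against stages in refs. 6 and 7. What is added here is the sharp dependence on the budget, the exact criteria for efficiency with and without a known $n$, the smoothness thresholds, and failure at a fixed generic $M$.

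We prove the lower bounds first, taking $\sigma=1$ without loss of generality. Fix $F\in\mathcal C$ and let $B=\max F'$. Let $\phi$ be smooth, with $0\le\phi\le1$, $\phi=1$ on $[-\frac12,\frac12]$, and $\phi=0$ off $(-1,1)$. Take positive numbers $h_j,w_j,p_j,m_j$ such that $4w_j\le h_j$ and $p_j\le1$ for $0\le j\le J$, and
$$p_j\le p_{j-1},\qquad 2h_{j-1}\le p_jw_j,\qquad m_jh_{j-1}w_{j-1}^2\le p_j^3w_j\qquad(1\le j\le J).\tag*{[11]}$$
Let $\theta_{J+1}$ be the root of $F$, and suppose that $h_J$ is less than its distance from 0 and 1. Let $U_0,\dots,U_J$ be independent and uniform on $[-1,1]$. Starting from $M_{J+1}=F$, define for $j=J,\dots,0$
$$\theta_j=\theta_{j+1}+w_jU_j,\qquad I_j=[\theta_{j+1}-h_j,\ \theta_{j+1}+h_j],$$
$$M_j(x)=M_{j+1}(x)-\{F(\theta_j)-F(\theta_{j+1})\}\,\phi\big((x-\theta_{j+1})/h_j\big).$$
Put $M=M_0$ and $\theta=\theta_0$.

The interval $I_{j-1}$ lies in the middle half of $I_j$, where $M_j=F-F(\theta_j)$ by induction. Hence $M(\theta)=0$. The difference $M-M_{j+1}$ vanishes off $I_j$ and is bounded by $2Bw_j$. At any point at most one perturbation has a nonzero derivative. Consequently, in the norm of $\mathcal C_r$, with $r=0$ standing for $\mathcal C$,
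$$\|M-F\|\le c_\phi B\max_j\,w_j/h_j^{1+r}.\tag*{[12]}$$

Run any design of finite size on this random $M$. Let $\tau_j$ be the first stage by whose end more than $p_j^2/w_j^2$ observations have been placed in $I_j$, with $\tau_j=\infty$ if there is none. Then $\tau_J\le\dots\le\tau_0$. Let $S_j$ be the number of observations placed in $I_j$ through stage $\tau_j$. Let $C^{(j)}$ be the total cost of all observations in $I_j\setminus I_{j-1}$.

**LEMMA 1.** *Under the joint law $P$ of the $U_j$ and the data, with $j\ge0$ in (a) and $j\ge1$ in (b) and (c),*

(a) $P(\tau_j=\infty,\ |\hat\theta_n-\theta|\le p_jw_j)\le(B+1)p_j$;

(b) $P(\tau_{j-1}=\tau_j<\infty,\ S_j\le m_j)\le(B+1)p_j$;

(c) $P(\tau_j<\infty,\ S_j>m_j,\ C^{(j)}<m_jp_j^2w_j^2/2)\le(B+2)p_j$.

*Proof.* Stop the experiment after the levels of stage $\tau_j$ have been chosen but before their responses are seen. If $\tau_j=\infty$, keep the whole record, including the estimate. The stopped record contains at most $p_j^2/w_j^2$ responses from $I_j$. Given the $U$'s, its laws under $M$ and $M_{j+1}$ therefore have Kullback–Leibler divergence at most
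$$\tfrac12(2Bw_j)^2p_j^2/w_j^2=2B^2p_j^2.$$
By Pinsker's inequality, replacing $M$ by $M_{j+1}$ changes the probability of any event determined by this record and the $U$'s by at most $Bp_j$.

After the replacement, the record and $U_{j+1},\dots,U_J$ are jointly independent of $U_0,\dots,U_j$. Conditionally on the former, each of $\theta_j$ and $\theta$ falls within $t$ of a given point with probability at most $t/w_j$. This proves (a).

For (b), the conditional expected number of the $S_j\le m_j$ levels that lie in $I_{j-1}$ is at most $m_jh_{j-1}/w_j$. By Markov's inequality and 11, this number exceeds $p_{j-1}^2/w_{j-1}^2$ with probability at most $p_j$.

For (c), the conditional probability that at least half of the $S_j$ levels lie within $p_jw_j$ of $\theta$ is at most $2p_j$. A level farther from $\theta$ costs more than $p_j^2w_j^2$. It also lies outside $I_{j-1}$, because $\theta\in I_{j-1}$ and $2h_{j-1}\le p_jw_j$. ∎

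For a positive integer $A$, let $\mathcal F_A$ be the set of $M\in\mathcal C$ such that
$$P_M\big(\sqrt n\,|\hat\theta_n-\theta|\le A,\ C_n\le AR_n\big)\ge1/A\quad\text{for all }n\ge A.\tag*{[13]}$$
For Theorems 3 and 4 take $R_n=n$, and for Theorem 4 replace $\mathcal C$ by $\mathcal C_r$. For fixed $n$, the law of the data is continuous in $M$ in total variation, $\theta$ is continuous in $M$, and the indicator of the event in 13 is upper semicontinuous in $\theta$. Thus $\mathcal F_A$ is relatively closed. Each lower bound follows once we show that $\mathcal F_A$ has empty interior.

Suppose instead that it contains a ball about $F$. We shall take $w_j=h_j^{1+r}/a$, with $r=0$ in Theorems 1 and 3. Here $a>\max\{4,A(B+1)\}$ is a constant so large that, by 12, every realization of $M$ lies in the ball. Averaging shows that 13 then holds with $P$ in place of $P_M$. We derive a contradiction in each case.

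*Proof of Theorem 1.* Write $w_j=v_j/\sqrt n$. Begin with
$$v_0=a^2,\qquad p_j=a^{-j-1},\qquad v_j=av_{j-1}^3/p_j^3,\qquad m_j=n,$$
and use these values up to the last index $j^*$ with $v_{j^*}\le\rho^{1/4}$. Under this recursion $3^{-j}\log v_j$ has a finite positive limit, so $j^*=\log_3\log\rho+O(1)$. Hence $p=p_{j^*}$ satisfies $p\log\rho\to0$ and $p=\rho^{-o(1)}$.

For $j>j^*$ put
$$p_j=p,\qquad w_j=\rho^{1/3}p^{-3}w_{j-1},\qquad m_j=\rho/(p^4w_j^2).$$
Let $J$ be the last index with $w_J\le\rho^{-1/4}$. Since $\rho\le n$, we have $J\ge j^*$. Substitution verifies 11 for large $n$. Also $h_J\to0$, and
$$J=\log_3\log\rho+(\tfrac32+o(1))\Lambda_n+O(1),\qquad \sum_0^J p_j=O(1)+o(\Lambda_n).\tag*{[14]}$$

Suppose that the event in 13 occurs and $\tau_0<\infty$. Since $1\le\tau_J\le\dots\le\tau_0\le K_n$, at least $J+1-K_n$ indices satisfy $\tau_{j-1}=\tau_j$. Consider such an index at which neither the event in (b) nor that in (c) occurs. It has $S_j>m_j$, hence $j>j^*$ and $C^{(j)}\ge\rho/(2p^2)$. The sets $I_j\setminus I_{j-1}$ are disjoint and $C_n\le AR_n$, so there are at most $2Ap^2\log n=o(\Lambda_n)$ indices of this kind.

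The number of events (b) and (c) that occur is therefore at least
$$\Delta_n=J+1-K_n-2Ap^2\log n.$$
Now $\log_3\log\rho=\log_3\log n-\log_3\Lambda_n$. By 6 and 14, $\Delta_n-\delta\Lambda_n/2\to\infty$ along a subsequence. Along it, Markov's inequality and Lemma 1, with $p_0w_0\ge A/\sqrt n$, bound the probability in 13 by
$$\frac{B+1}{a}+\frac{(2B+3)\sum p_j}{\Delta_n}=\frac{B+1}{a}+o(1).$$
This is eventually less than $1/A$. ∎

*Proof of Theorem 3(i).* Let all $p_j$ equal $p=1/\{4A(B+1)\}$, and put
$$L=2aA^2/p^5,\qquad w_j=2AL^j/(p\sqrt n),\qquad n_j=\lceil(A/(pw_j))^2\rceil,\qquad m_j=n_{j-1}.$$
Let $J$ be the last index with $w_J\le n^{-1/4}$. For large $n$, 11 holds, $A\le n_j\le n$, and $J\sim\log n/(4\log L)$.

For $1\le j\le J$, cut the design off after $n_{j-1}$ observations, so that $S_j\le m_j$. Apply 13 at this sample size, (a) at index $j-1$, and (b) at index $j$. They give
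$$P(\tau_j<\tau_{j-1}<\infty)\ge1/A-2(B+1)p=1/(2A).$$
Finite values of the $\tau$'s do not change when the design is continued to $n$ observations, and at most $K_n$ of these strict inequalities can hold together. Thus $K_n\ge J/(2A)$ for all large $n$, contrary to hypothesis. ∎

*Proof of Theorem 4(i).* Take $J=K$, $m_j=n$, and all $p_j=p$, where $(K+1)(B+1)p<1/A$. Let $h_K$ be a small constant, and determine the other $h_j$ from $nh_{j-1}w_{j-1}^2=p^3w_j$. Then $w_{K-k}$ is of exact order $n^{-\alpha_k}$, with $\alpha_0=0$. Since $\alpha_K<1/2$,
$$h_{j-1}/w_j=p^3/(nw_{j-1}^2)\to0,$$
so 11 holds for large $n$. If $\tau_0<\infty$, two consecutive members of $\tau_K,\dots,\tau_0$ coincide. By (a) and (b), $P(|\hat\theta_n-\theta|\le pw_0)<1/A$. This contradicts 13, because $\sqrt n\,w_0\to\infty$. ∎

We turn to the designs. Implied constants may now depend on $M$ and $\sigma$, but the designs do not. By 2, $M(x)/(x-\theta)\ge b$ for some $b>0$ and all $x\ne\theta$. By Chebyshev's inequality, the mean of $\nu$ responses at $x$ has the wrong sign with probability at most
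$$\sigma^2/\{\nu b^2(x-\theta)^2\}.\tag*{[15]}$$
When only a sign is wanted at a level outside $(0,1)$, we record the known sign and take no observation. All other levels, and all new centers, are truncated to $[0,1]$.

For $0<u\le\min(w,1)$ and $\kappa\ge1$, define the *grid stage* $\Gamma(z,w,u,\kappa)$ with center $z$ as follows. Let $N=\lceil w/u\rceil$, and take $\lceil\kappa/u^2\rceil$ observations at each level $z+iu$, $|i|\le N$. If $N^-$ of the resulting signs are negative, the output is
$$z'=z+(N^--N-\tfrac12)u.$$
The stage uses at most $10\kappa w/u^3$ observations, all within $2w$ of $z$, and $|z'-z|\le3w$.

**LEMMA 2.** *Let $du$ be the distance from $\theta$ to the interval $z\pm(N+\frac12)u$. Let $W$ count the wrong signs at levels at least $u/2$ from $\theta$. Given the past, $W$ is a sum of independent indicators, and*
$$|z'-\theta|\le(1+d+W)u,\qquad EW=O\big(1/\{\kappa(1+d)\}\big).\tag*{[16]}$$
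*In particular, if $|z-\theta|\le w$, then $|z'-\theta|\le u$ except with probability $O(1/\kappa)$.*

*Proof.* If $W=0$, then $z'$ is within $u$ of the point of the interval nearest to $\theta$. Each wrong sign moves $z'$ by $u$. Summing 15 over the grid bounds $EW$ by a constant times $\kappa^{-1}\sum_{i\ge0}(d+\frac12+i)^{-2}$. ∎

*Proof of Theorem 2.* The design has four parts. All definitions are for large $n$.

*First part: a search that corrects its own errors.* When $\rho$ grows slowly, we cannot afford to make every stage correct. We therefore allow the search to retreat, as in noisy binary search (8) and quantized control (9). Put $\kappa=\log\rho$ and $L=\lfloor\rho^{1/3}/\kappa\rfloor$. Let $J\ge0$ be the largest integer with $L^{2J+2}\le n/\log^2n$, and let
$$T=\lceil(1+\kappa^{-1/2})J\rceil\le(\tfrac32+o(1))\Lambda_n+1.$$

Start in the state $(z,j)=(\frac12,0)$. In state $(z,j)$ perform $\Gamma(z,3L^{-j},L^{-j-1},\kappa)$. If $|z'-z|\le2L^{-j}$, *advance* to $(z',j+1)$. Otherwise *retreat* to $(z,\max(j-1,0))$. Stop when $j=J$ or after $T$ stages. This uses $O(T\kappa L^{2J+1})=o(n)$ observations.

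For the analysis let the process continue without stopping. Let $D_t$ be the value of $L^j|z-\theta|$ after $t$ stages, and put $f_t=E(D_t^2;D_t>1)$. An advance gives $D_{t+1}\le1+d+W$, and when $d>0$ it requires $W\ge L\ge2$. Given the past,
$$EW^2\le EW+(EW)^2,\qquad P(W\ge2)\le(EW)^2/2.$$
By 16, advances therefore contribute $O(1/\kappa)$ to $f_{t+1}$. A retreat gives either $D_{t+1}=D_t/L$ or, when $j=0$, $D_{t+1}\le1$. Hence $f_{t+1}\le f_t/4+O(1/\kappa)$. Since $f_0=0$,
$$\sup_t f_t=O(1/\kappa).\tag*{[17]}$$

By 17, each stage has expected cost $O(\kappa L^3)$, for a total of $O(T\kappa L^3)=o(R_n)$. A retreat requires $D_t>1$ or $W\ge1$, so the expected number of retreats in $T$ stages is $O(T/\kappa)$. Failure to reach $J$ requires more than $(T-J)/2$ retreats and thus has probability $O(\kappa^{-1/2})$. Also by 17, $P(\max_{t\le T}D_t>\log n)\to0$. With probability tending to 1, this part ends with
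$$|z-\theta|\le L^{-J}\log n\le L^2\log^2n/\sqrt n\le R_n^2/\sqrt n.$$

*Second part: a bracket and a slope.* Now let $v_j=2^{3^j+j+2}$, so that $v_{j-1}^3/v_j=2^{2j+1}$. Let $j_1$ be the last index with $v_{j_1}\le R_n^{1/4}$, and put $V=v_{j_1}$. Then $V^{24}>R_n^2$, $j_1\to\infty$, and $j_1\le\log_3\log n$.

For $k=23,\dots,1$, replace $z$ by the output of
$$\Gamma(z,\ V^{k+1}/\sqrt n,\ V^k/\sqrt n,\ V^{1/2}),$$
omitting the stage if $V^k>\sqrt n$. These stages use $O(nV^{-1/2})$ observations. By Lemma 2, with probability tending to 1 they cost $O(V^{7/2})=o(R_n)$ and end with
$$\theta\in H=[z-V/\sqrt n,\ z+V/\sqrt n]\cap[0,1].$$

In one more stage take $\lceil n/V\rceil$ observations at each of $z\pm2V/\sqrt n$. Let $\hat\beta$ be the difference quotient of the two means, replaced by 1 if it is not positive. By 2, $\hat\beta\to\beta$ in probability.

If observations at $x$ have mean response $\bar y$ and mean error $\bar\epsilon$, call $x-\bar y/\hat\beta$ their *Newton value*. Again by 2,
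$$\big|(x-\bar y/\hat\beta)-\theta+\bar\epsilon/\hat\beta\big|\le\gamma_n|x-\theta|\qquad(|x-\theta|\le2V/\sqrt n),\tag*{[18]}$$
where $\gamma_n\to0$ in probability and depends only on $M$ and the data so far. Every level from the slope stage onward will lie within $O(V/\sqrt n)$ of $H$. When $\theta\in H$, their total cost is $O(V^2)=o(R_n)$.

*Third part: a search with a tested exit.* Continuing the grid search to accuracy $n^{-1/2}$ would waste a fixed fraction of the sample. The time at which Newton steps can replace it depends on the unknown size of $\gamma_n$, so we let the data choose that time.

Fix an integer $j_0\ge2c+52$ and put $z_{j_1}=z$. For $j=j_1,\dots,j_0$, do the following in a single stage:

1. Obtain $z_{j-1}$ from $\Gamma(z_j,\ v_j/\sqrt n,\ v_{j-1}/\sqrt n,\ 2^j)$.
2. Take $\lceil n2^{-j}\rceil$ observations at $z_j$. Let $z_j^*$ be their Newton value, truncated to $H$.
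3. If $j<j_1$, take $\lceil n2^{-j}\rceil$ observations at each of $z_{j+1}^*\pm2^j/\sqrt n$. If the left sign is negative and the right sign positive, *exit* with $\iota=j$ and $z^*=z^*_{j+1}$.

The stage with index $j$ uses at most $11n2^{-j}$ observations, so this part uses at most $n/4$. If there is no exit, put $\iota=0$, take all remaining observations at the current center, and use it as the estimate.

We claim that
$$\iota\to\infty\ \text{in probability},\qquad P\big(\iota>0,\ |z^*-\theta|\le2^{\iota+1}/\sqrt n\big)\to1.\tag*{[19]}$$
To see this, imagine that all the stages are performed, and fix $j\ge j_0$. By Lemma 2, $|z_{j+1}-\theta|\le v_{j+1}/\sqrt n$ except with probability $O(2^{-j})+o(1)$. Since $v_{j+1}$ is fixed, 18 and Chebyshev's inequality then give $|z_{j+1}^*-\theta|\le2^{j-1}/\sqrt n$, with an exceptional probability of the same form. In that case, by 15, the test at index $j$ fails with probability $O(2^{-j})$. Thus
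$$\limsup_nP(\iota<j)=O(2^{-j}).$$
The left side is nondecreasing in $j$, so it is zero for every $j$.

Further, an exit at index $j$ with error exceeding $2^{j+1}/\sqrt n$ requires a wrong sign at distance at least $2^j/\sqrt n$ from $\theta$. By 15 this has probability $O(2^{-j})$, uniformly in $n$. Summing over large $j$ and using $\iota\to\infty$ proves 19.

*Fourth part: Newton steps.* The number $n'$ of remaining observations satisfies $n'\ge n/2$, and $n'/n\to1$ in probability by 19. Divide them into $l=\lfloor\iota/2\rfloor$ stages, the first $k$ of which contain $\lfloor n'16^{k-l}\rfloor$ observations in all. The size $\nu_k$ of stage $k$ is of exact order $n16^{k-l}$. Run stage $k$ at $\zeta_k$, where $\zeta_1=z^*$ and $\zeta_{k+1}$ is the Newton value of stage $k$, truncated to $H$.

Condition on a past for which $\theta\in H$, $\gamma_n\le1/8$, $\hat\beta\ge\beta/2$, and the event in 19 holds. Then $|\zeta_1-\theta|\le4^{l+1}/\sqrt n$, and by 18,
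$$E|\zeta_{k+1}-\theta|\le\tfrac18E|\zeta_k-\theta|+2\sigma/(\beta\sqrt{\nu_k}).$$
It follows that $E|\zeta_k-\theta|=O(4^{l-k}/\sqrt n)$, and so $E\sum\nu_k|\zeta_k-\theta|=O(\sqrt n)$.

Put $\hat\theta_n=\bar x-\bar y/\hat\beta$, with averages over the last $n'$ observations. Averaging 18 gives
$$\hat\theta_n-\theta=-\bar\epsilon/\hat\beta+o_p(n^{-1/2}).$$
The central limit theorem, applied conditionally on the past, yields 3.

The total cost is $o_p(R_n)$. Whether or not there is an exit, the number of stages is at most $T+j_1+25-j_0/2$, which is bounded by 8 for large $n$. ∎

*Proof of Theorem 3(ii).* Fix an integer $Q\ge e^{1/\delta}$, and put $z_0=\zeta_1=\frac12$. Stage $k$ consists, in order, of:

1. $\Gamma(\frac12,1,1/k,k^2)$, with truncated output $z_k$;
2. $k^6$ observations at each of $z_{k-1}\pm2/k$, giving a slope estimate $\hat\beta_k$ as above;
3. $Q^k$ *main* observations at $\zeta_k$.

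Let $\zeta_{k+1}$ be the Newton value of the main observations, formed with $\hat\beta_k$ and truncated to $z_k\pm1/k$. The first $n$ observations meet at most $1+\log n/\log Q$ stages, and all but $o(n)$ of them are main observations.

By Lemma 2, Chebyshev's inequality, and the Borel–Cantelli lemma, almost surely $|z_k-\theta|\le1/k$ for large $k$ and $\hat\beta_k\to\beta$. The inequality in 18 therefore holds at $\zeta_k$, with factors tending to 0 almost surely. Iterating it gives $|\zeta_k-\theta|\le X_k+o(Q^{-k/2})$ almost surely, where
$$X_k=\frac2\beta\sum_{i<k}(2\sqrt Q)^{\,i+1-k}|\bar\epsilon_{(i)}|,\qquad EX_k=O(Q^{-k/2}),$$
and $\bar\epsilon_{(i)}$ is the mean error of the main observations of stage $i$.

Let $\hat\theta_n$ be the average of $x_i-y_i/\hat\beta_k$ over the main observations so far, each with the slope of its own stage. The contribution of stage $k$ to $\sum(x_i-y_i/\hat\beta_k-\theta+\epsilon_i/\beta)$ is bounded by a factor tending to 0 almost surely, times a variable of mean $O(Q^{k/2})$. The whole sum is thus $o_p(\sqrt n)$, and 3 follows. ∎

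*Proof of Theorem 4(ii).* Put $s=1+r$. We may take $K$ to be the least integer with $\alpha_K>1/2$. Since $\alpha_K=\lambda(1+\alpha_{K-1})$, we have $1/(2s)<\alpha_{K-1}\le1/2$. Choose $t<1$ with $ts\alpha_{K-1}>1/2$, and let
$$u_k=n^{-t\alpha_k/s},\qquad w_k=u_k^s\log n.$$

Start with $z=\frac12$. At stage $k<K$ perform $\Gamma(z,w_{k-1}+3u_k,u_k,u_k^{-2r})$, which uses $O(n^t\log n)$ observations. The next center is the root of the line through the mean responses at the grid levels $z'\pm3u_k/2$. Keep the old center if this root is undefined.

Suppose that $|z-\theta|\le w_{k-1}$. By Lemma 2, with probability tending to 1 these two levels are among the at most six grid levels within $5u_k/2$ of $\theta$. By 10, the means at those levels equal $\beta(x-\theta)+O_p(u_k^s)$. The new center is therefore $\theta+O_p(u_k^s)$. By induction, after $K-1$ stages $P(|z-\theta|\le w_{K-1})\to1$.

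Put $g=w_{K-1}\log n$, so that $\sqrt n\,g\to\infty$ and $\sqrt n\,g^s\to0$. Divide the remaining $n-o(n)$ observations as equally as possible between $z\pm g$. Let $\hat\theta_n$ be the root of the line through the two means. By 10 its slope is $\hat\beta=\beta+O_p(1/(g\sqrt n))$. If $\bar\epsilon$ is the average of the two mean errors, then
$$\hat\theta_n-\theta=(z-\theta)(1-\beta/\hat\beta)-\bar\epsilon/\hat\beta+O_p(g^s)=-\bar\epsilon/\beta+o_p(n^{-1/2}).$$
This gives 3. ∎

1. Lai, T. L. & Robbins, H. (1978) *Proc. Natl. Acad. Sci. USA* **75**, 586–587.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Statist.* **7**, 1196–1221.
3. Tang, R., Banerjee, M. & Michailidis, G. (2011) *Ann. Statist.* **39**, 956–989.
4. Tang, R., Banerjee, M., Michailidis, G. & Mankad, S. (2015) *Technometrics* **57**, 395–407.
5. Duchi, J., Ruan, F. & Yun, C. (2018) "Minimax bounds on stochastic batched convex optimization," *Proc. Mach. Learn. Res.* **75**.
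6. Perchet, V., Rigollet, P., Chassang, S. & Snowberg, E. (2016) *Ann. Statist.* **44**, 660–681.
7. Gao, Z., Han, Y., Ren, Z. & Zhou, Z. (2019) "Batched multi-armed bandits problem," *Adv. Neural Inf. Process. Syst.* **32**.
8. Feige, U., Raghavan, P., Peleg, D. & Upfal, E. (1994) *SIAM J. Comput.* **23**, 1001–1018.
9. Brockett, R. W. & Liberzon, D. (2000) *IEEE Trans. Autom. Control* **45**, 1279–1289.
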